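\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Assumption}[Theorem]{Assumption}
\def\E{\mathbb E}\def\P{\mathbb P}\def\Q{\mathbb Q}\def\R{\mathbb R}
\def\Fc{\mathcal F}\def\Ec{\mathcal E}\def\Cc{\mathcal C}\def\Ic{\mathcal I}
\def\eps{\varepsilon}

\title{Uniqueness and collusion among risk-averse interacting Agents:\\ a spectral criterion in the linear-quadratic model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the continuous-time contracting model of \'Elie and Possama\"i, with $N\geq2$ Agents, exponential utilities, linear drift and quadratic costs. We count all the Nash equilibria in which utilities are finite and each Agent is free to stop working, with no BMO or moment restriction. Uniqueness turns out to be governed by the matrices $D_i=K_i-R_iI$, where $K_i$ measures the efficiency of the effort of Agent $i$ and $R_i>0$ is his risk aversion. If each $D_i$ is positive or negative definite, every contract with bounded sensitivity has a unique equilibrium. If a single $D_i$ is indefinite, almost every linear contract has a continuum of equilibria, although the horizon is finite and the instantaneous game has dominant actions. If all are indefinite and a linear contract exposes each Agent to the effort of a colleague, a folk theorem holds on every horizon. In the symmetric two-Agent benchmark, the optimal linear contract has a unique equilibrium exactly when risk aversion lies outside an explicit interval. Inside it, except at one point, both Agents strictly prefer another equilibrium to the recommended one. In the additional equilibria, the cost of effort has some but not all exponential moments.
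\end{abstract}

\noindent\textit{AMS 2020 subject classification:} 91B41, 91A15, 60H10\\
\noindent\textit{JEL classification:} C73, D82, D86, M52

\section{Introduction}

A Principal who hires several Agents designs a game, and she needs to know how it will be played. It has been understood since Mookherjee \cite{mook} that, in static models, an optimal contract may have unwanted equilibria which the Agents prefer. The continuous-time model of Holmstr\"om and Milgrom \cite{hm}, extended to teams by Koo, Shim and Sung \cite{koo} and to competitive Agents by \'Elie and Possama\"i \cite{ep}, seems immune to this problem. When efforts enter the drift additively and the contract is linear, each Agent has a dominant action at each instant. With finitely many dates, backward induction would leave only one equilibrium.

In continuous time, the place of backward induction is taken by a system of quadratic backward stochastic differential equations (BSDEs), see \cite{ekh,ep,hs}. In \cite{ep}, costs are required to have exponential moments of all orders, and the equilibria satisfying a reverse H\"older inequality are identified with the BMO solutions of this system. The Agents are then assumed to pick the one they prefer. These integrability conditions do not come from the preferences of the Agents. We ask whether they discard genuine equilibria, and whether the Agents would prefer those.

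The theory of quadratic systems works in classes of the same kind, see Tevzadze \cite{tev}, Frei and dos Reis \cite{fdr}, Xing and \v Zitkovi\'c \cite{xz}, and Fan, Hu and Tang \cite{fht} for unbounded data. The closest result we know is due to Wang \cite{wang}. For two players and a scalar noise, it gives existence in BMO for all bounded payoffs, uniqueness for generic ones, and non-uniqueness for specially constructed ones. Scalar quadratic BSDEs may also have many unbounded solutions \cite{fmw}, but only one can be the value of the underlying control problem. Here the payoffs are as simple as possible, and the additional solutions are true equilibria.

\vspace{0.5em}
We treat linear drifts, quadratic costs, unconstrained efforts and strictly risk-averse Agents. The answer depends on the matrix $D_i=K_i-R_iI$ of the risk-sensitive Hamiltonian of Agent $i$, which is familiar since Jacobson \cite{jac}.
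\begin{itemize}
\item If each $D_i$ is definite, of either sign, every contract with bounded sensitivity has exactly one equilibrium (Theorem \ref{th:uniq}). No moment condition or selection rule is then needed.
\item If one $D_i$ is indefinite, every linear contract outside a proper algebraic set has an open set of equilibrium payoffs (Theorems \ref{th:one} and \ref{th:class}). For invertible $D_i$, definiteness is thus necessary and sufficient for uniqueness under a generic linear contract.
\item If all the $D_i$ are indefinite and each Agent is uniformly exposed to the efforts of the others, the Agents can mimic any contract with bounded sensitivity obtained from theirs by bounded fines. Any bounded effort profile is then played in some equilibrium, up to any date before maturity, with probability close to one (Theorem \ref{th:folk}).
\item In the symmetric benchmark of \cite{ep}, the optimal linear contract has several equilibria exactly when risk aversion lies between the two efficiencies of effort. Except at their geometric mean, the recommended equilibrium is then strictly Pareto dominated for the Agents (Theorem \ref{th:bench}).
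\end{itemize}
This does not contradict \cite{ep}, since we also prove uniqueness in the class of efforts used there. It shows that, in the indefinite case, the choice of this class is itself an equilibrium selection. We leave open non-quadratic costs, general singular $D_i$, and the exceptional linear contracts for teams of three or more Agents which mix definite and indefinite matrices.

\vspace{0.5em}
Familiar sources of multiplicity on a finite horizon are multiple stage equilibria \cite{bk}, the absence of noise \cite{basar}, or perfectly observed revisions near a deadline \cite{kk}. None is present here, and Brownian monitoring is usually an obstacle to collusion \cite{ss}. From Abreu, Pearce and Stacchetti \cite{aps} and Sannikov \cite{san} we borrow the use of continuation values as forward state variables, and from Mirrlees \cite{mir} the use of rare and large punishments. The new ingredient is a test of an Agent along a null direction of $D_i$. Along such a direction, his ability to steer the output exactly offsets his aversion to risk. A punishment of size $L$ can then be postponed until he has produced an amount $L^2$ of evidence against himself. This makes it rare enough for risk-averse colleagues to bear its cost, which is also of order $L^2$.

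Section \ref{sec:model} sets up the model. Section \ref{sec:uniq} deals with uniqueness and Section \ref{sec:mult} with multiplicity. Section \ref{sec:princ} draws the consequences for the Principal.

\vspace{1em}
\noindent{\bf Notations:} We write $|\cdot|$ for Euclidean norms, $\|\cdot\|$ for the operator norm, $I$ for the identity matrix and $\Ec$ for the stochastic exponential. The canonical basis of $\R^N$ is $(\mathbf e_i)$, and ${\bf 1}:=\sum_i\mathbf e_i$. A symmetric matrix $D$ is \emph{definite} if $D$ or $-D$ is positive definite, and \emph{indefinite} if it has a positive and a negative eigenvalue. A vector $w$ is \emph{null} for $D$ if $w\cdot Dw=0$. The constants $c,C>0$, and those implicit in $O(\cdot)$, depend only on the model and on the contracts, and may change from line to line. All processes are progressively measurable.

\section{Formulation of the problem}\label{sec:model}

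\subsection{The output and the admissible efforts}

Fix $T>0$. The output $X$ is the canonical process on $C([0,T],\R^d)$, $\P$ is the Wiener measure and $(\Fc_t)$ is the augmented filtration. A constant invertible volatility is reduced to this case by a change of coordinates.

We call $\beta$ a \emph{drift} if $\int_0^T|\beta_t|^2dt<\infty$ a.s. and $\Ec(\int\beta\cdot dX)_T$ has expectation one. This density defines the \emph{measure with drift $\beta$}. It is equivalent to $\P$, and under it $X-\int\beta\,dt$ is a Brownian motion with the martingale representation property. By Novikov's criterion, $\beta+h$ is again a drift whenever $\int_0^T|h_t|^2dt$ is bounded.

There are $N\geq2$ Agents. Agent $i$ chooses a process $a^i$ with values in $\R^{m_i}$, $m_i\geq1$, which acts on the output through an injective $d\times m_i$ matrix $B_i$. A profile $a$ is \emph{admissible} if $\int_0^T|a_t|^2dt<\infty$ a.s. and $\sum_jB_ja^j$ is a drift. We denote by $\P^a$ and $W^a$ the corresponding measure and Brownian motion. As in \cite{ep}, strategies are thus functions of the past of the output.

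\subsection{The objectives of the Agents and the contracts}

Agent $i$ has risk aversion $R_i>0$, and a comparison map $\Gamma_i:\R^d\to\R$ which is Borel with linear growth. We set
$$K_i:=B_iB_i^\top,\qquad D_i:=K_i-R_iI,\qquad \Cc_i^\Q[\,\Phi\,|\Fc_t]:=-\frac1{R_i}\log\E^\Q\big[e^{-R_i\Phi}\big|\Fc_t\big]\in[-\infty,\infty).$$
Given a contract $\xi=(\xi^1,\dots,\xi^N)$, his payoff is the certainty equivalent
$$J_i(a):=\Cc_i^{\P^a}\Big[\xi^i+\Gamma_i(X_T)-\frac12\int_0^T|a^i_t|^2dt\Big].$$

\begin{Definition}
An admissible profile $a$ is an equilibrium if, for every $i$, $J_i(a)$ is finite, $(0,a^{-i})$ is admissible, and $J_i(\tilde a^i,a^{-i})\leq J_i(a)$ whenever $(\tilde a^i,a^{-i})$ is admissible.
\end{Definition}

The second requirement prevents an equilibrium from being sustained by making it inadmissible to stop working.

For $y\in\R^N$ and a \emph{bounded} process $z=(z^1,\dots,z^N)$ with values in $(\R^d)^N$, called the sensitivity, we consider as in \cite{ep} the contract $\xi^{y,z}$ with components
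$$y_i-\Gamma_i(X_T)+\int_0^Tz^i_t\cdot dX_t-\int_0^Tf^i(z_t)dt,\qquad f^i(z):=\sum_{j\neq i}z^i\cdot K_jz^j+\frac12z^i\cdot D_iz^i.$$
It is called \emph{linear} if $z$ is constant. Its \emph{recommended profile} is $a^{\star,i}:=B_i^\top z^i$. A contract $\xi=\xi^{y,z}$ is fixed from now on.

\subsection{Excess efforts}

Write $a=a^\star+\alpha$, and introduce
$$b^i:=\sum_jK_jz^j-R_iz^i,\qquad \chi^i:=\sum_{j\neq i}z^i\cdot B_j\alpha^j,\qquad W^i:=X-\int_0^\cdot\Big(b^i+\sum_{j\neq i}B_j\alpha^j\Big)dt.$$
The process $\chi^i$ is the externality that Agent $i$ receives from the excess efforts of the others. If he replaces $\alpha^i$ by $u$ and the profile is still admissible, we call $u$ a \emph{deviation}. We then let $\Q_i^u$ be the measure with drift $b^i+\sum_{j\neq i}B_j\alpha^j+B_iu$, with Brownian motion $W^{i,u}:=W^i-\int B_iu\,dt$, and we set
$$\pi^i_{s,t}(u):=\int_s^t\Big(\chi^i_r-\frac12|u_r|^2\Big)dr.$$
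Expanding the square gives
$$\xi^i+\Gamma_i(X_T)-\frac12\int_0^T|a^i|^2dt=y_i+\int_0^Tz^i\cdot dW^a+\frac{R_i}2\int_0^T|z^i|^2dt+\pi^i_{0,T}(\alpha^i).$$
Hence, by Girsanov's theorem,
\begin{equation}\label{eq:red}
J_i(a^{\star,i}+u,a^{-i})=y_i+\Cc_i^{\Q_i^u}\big[\pi^i_{0,T}(u)\big].
\end{equation}
If $\chi^i=0$, the only best response is $u=0$. In particular, $a^\star$ is an equilibrium, with payoffs $y$.

\section{Uniqueness of the equilibrium}\label{sec:uniq}

\subsection{The BSDE satisfied by any equilibrium}

Let $a$ be an equilibrium. We write $\Q_i:=\Q_i^{\alpha^i}$ and $Y^i_t:=\Cc_i^{\Q_i}[\pi^i_{t,T}(\alpha^i)|\Fc_t]$, so that $Y_T=0$. The first part of the next lemma is the martingale optimality argument of \cite{ep}, localized.

\begin{Lemma}\label{lem:bsde}
There is a process $\zeta$ with $\int_0^T|\zeta|^2dt<\infty$ a.s., such that $\alpha^i=B_i^\top\zeta^i$ and
\begin{equation}\label{eq:Y}
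dY^i=\zeta^i\cdot dW^a+\Big(\frac12\zeta^i\cdot(K_i+R_iI)\zeta^i+R_iz^i\cdot\zeta^i-\chi^i\Big)dt.
\end{equation}
Moreover, there are constants $c_1,C_1>0$ such that for every $t$
\begin{equation}\label{eq:energy}
\E^{\P^a}\Big[\exp\Big(c_1\int_t^T|\zeta|^2dr\Big)\Big|\Fc_t\Big]\leq\exp\Big(C_1\big(1+\max_j|Y^j_t|\big)\Big).
\end{equation}
\end{Lemma}

\begin{proof}
The process $\exp(-R_i(\pi^i_{0,t}(\alpha^i)+Y^i_t))$ is a positive $\Q_i$-martingale, so it can be written $e^{-R_iY^i_0}\Ec(-R_i\int\zeta^i\cdot dW^{i,\alpha^i})$. Therefore
$$dY^i=\zeta^i\cdot dW^{i,\alpha^i}+\Big(\frac{R_i}2|\zeta^i|^2+\frac12|\alpha^i|^2-\chi^i\Big)dt.$$
Let $v:=B_i^\top\zeta^i-\alpha^i$, let $\sigma\leq T$ be the time at which $\int|v|^2dt$ reaches $1$, and let $u:=\alpha^i+v{\bf 1}_{[0,\sigma]}$. This is a deviation, and
$$\pi^i_{0,\sigma}(u)+Y^i_\sigma=Y^i_0+\int_0^\sigma\zeta^i\cdot dW^{i,u}+\frac{R_i}2\int_0^\sigma|\zeta^i|^2dt+\frac12\int_0^\sigma|v|^2dt.$$
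The measures $\Q_i^u$ and $\Q_i$ agree conditionally on $\Fc_\sigma$. Hence the left-hand side has the same certainty equivalent as $\pi^i_{0,T}(u)$ under $\Q_i^u$. That of the right-hand side exceeds $Y^i_0$ unless $v=0$. Thus $v=0$, and \eqref{eq:Y} follows from $dW^{i,\alpha^i}=dW^a+R_iz^idt$.

Let $A:=\int_t^T|\zeta|^2dr$ and $M:=\int_t^\cdot\sum_i\zeta^i\cdot dW^a$, so that $\langle M\rangle_T\leq NA$. Summing \eqref{eq:Y} over $i$ and using $|\chi^i|\leq C|\zeta|$, we get $2cA\leq C-\sum_iY^i_t-M_T$. With $\lambda:=2c/N$, this yields
$$\lambda cA\leq\lambda\Big(C-\sum_iY^i_t\Big)-\lambda M_T-\frac{\lambda^2}2\langle M\rangle_T.$$
Since $\Ec(-\lambda M)$ is a supermartingale, \eqref{eq:energy} follows.
\end{proof}

In particular, in every equilibrium the cost of effort has an exponential moment under $\P^a$.

\begin{Lemma}\label{lem:zero}
If $\exp(\sup_t|Y_t|)$ has moments of all orders under $\P^a$, then $a=a^\star$.
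\end{Lemma}

\begin{proof}
We use an exponential test function, as in \cite{kob}. The drift in \eqref{eq:Y} is bounded in absolute value by $C_2(|\zeta^i|^2+|\zeta|)$ for some constant $C_2$. Let $k:=4C_2$ and $F_t:=\sum_i(\cosh(kY^i_t)-1)$. Since $|\sinh|\leq\cosh$ and $|\sinh(kY^i)|\leq F+\sqrt{2F}$, the drift of $F$ is at least
$$\frac{k^2}4|\zeta|^2-C\big(F+\sqrt F\big)|\zeta|\geq-C(1+|\zeta|)F.$$
Hence $F_t\exp(C\int_0^t(1+|\zeta|)dr)$ is a non-negative local submartingale. The exponential factor has moments of all orders by \eqref{eq:energy}, so this process has an integrable supremum. It vanishes at $T$, hence identically. Thus $Y=0$ and $\zeta=0$.
\end{proof}

\subsection{The uniqueness theorem}

\begin{Theorem}\label{th:uniq}
Let $a$ be an equilibrium for $\xi^{y,z}$, where $z$ is bounded. Then $a=a^\star$ in each of the following cases:
\begin{itemize}
\item[$(i)$] every $D_i$ is definite;
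\item[$(ii)$] every $\xi^i+\Gamma_i(X_T)$ is bounded;
\item[$(iii)$] $\int_0^T|a|^2dt$ has exponential moments of all orders under $\P$.
\end{itemize}
\end{Theorem}

\begin{proof}
In each case we check the hypothesis of Lemma \ref{lem:zero}.

\vspace{0.3em}
$(i)$ Fix $i$ and a sign $\varsigma\in\{-1,1\}$. We claim that there is a measure $\Q\sim\P$, whose drift differs from that of $\P^a$ by $O(1+|\zeta^i|)$, under which
\begin{equation}\label{eq:claim}
\varsigma\Big(Y^i+\int_0^\cdot\chi^idt\Big)\ \text{ has drift at least }\ 2c|\zeta^i|^2-C.
\end{equation}
For $\varsigma=1$, take $\Q=\P^a$. For $\varsigma=-1$ and $D_i$ positive definite, take $\Q=\Q_i^0$, which exists because $(0,a^{-i})$ is admissible. Under it, $Y^i+\int\chi^i$ has drift $-\frac12\zeta^i\cdot D_i\zeta^i$. For $\varsigma=-1$ and $D_i$ negative definite, take $d\Q/d\Q_i=\Ec(-R_i\int\zeta^i\cdot dW^{i,\alpha^i})_T$, which is a probability density by the construction of $\zeta^i$. The drift of $Y^i+\int\chi^i$ is then $\frac12\zeta^i\cdot D_i\zeta^i$. This proves the claim.

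Fix $t$, let $m:=\max_j|Y^j_t|$, and work conditionally on $\Fc_t$, on the event $\{\varsigma Y^i_t=m\}$. Put $A^i:=\int_t^T|\zeta^i|^2dr$ and $A:=\int_t^T|\zeta|^2dr$, and let $\Delta$ be the conditional density of $\P^a$ with respect to $\Q$. A continuous local martingale $M$ starting from $0$ satisfies $\Q(M_T+c\langle M\rangle_T\leq-x)\leq e^{-2cx}$. We apply this to the martingale parts of \eqref{eq:claim} and of $\log\Delta$. Since $Y_T=0$, we obtain an event of conditional $\Q$-probability at least $1/2$ on which
$$C\sqrt A\geq\varsigma\int_t^T\chi^idr\geq m+cA^i-C\qquad\text{and}\qquad\log\Delta\geq-C(1+A^i).$$
For any $\mu>0$, there is a constant $C_\mu$ with $c_1A\geq\mu C\sqrt A-C_\mu$. Fix $\mu>C_1$ so large that $\mu c\geq C$. On the above event, $c_1A+\log\Delta\geq\mu m-C_\mu'$. Then \eqref{eq:energy} gives
$$\tfrac12e^{\mu m-C'_\mu}\leq e^{C_1(1+m)}.$$
Hence $m$ is bounded by a constant independent of $t$, and the continuous process $Y$ is bounded.

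\vspace{0.3em}
$(ii)$ The process $Y^{\star,i}_t:=\E^\P[\xi^i+\Gamma_i(X_T)+\int_t^Tf^i(z)dr|\Fc_t]$ is bounded, and the computation leading to \eqref{eq:red} gives
$$Y^i_t+Y^{\star,i}_t=\Cc_i^{\P^a}\Big[\xi^i+\Gamma_i(X_T)-\frac12\int_t^T|a^i|^2dr\Big|\Fc_t\Big].$$
This is at most $\|\xi^i+\Gamma_i(X_T)\|_\infty$. It is also at least $-\|\xi^i+\Gamma_i(X_T)\|_\infty$. Otherwise Agent $i$ would gain by ceasing to work after $t$ on the $\Fc_t$-event where the bound fails, which is admissible. So $Y$ is bounded.

\vspace{0.3em}
$(iii)$ The densities of $\P$, $\P^a$ and $\Q_i$ with respect to one another have moments of all orders. For $k\geq R_i$, Jensen's inequality gives $e^{k|Y^i_t|}\leq\E^{\Q_i}[\exp(kC(1+\int_0^T|\alpha|^2dr))|\Fc_t]$. We conclude by Doob's inequality.
\end{proof}

\section{Multiplicity of equilibria}\label{sec:mult}

\subsection{Debts and a verification result}

We now construct equilibria forward in time. Given $V_0\in\R^N$ and a process $\zeta$, we put $\alpha^i:=B_i^\top\zeta^i$ and define the \emph{debt} of Agent $i$ by
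\begin{equation}\label{eq:V}
dV^i=-\zeta^i\cdot dW^i+\Big(\frac12\zeta^i\cdot D_i\zeta^i+\chi^i\Big)dt=-\zeta^i\cdot dX+\big(f^i(z+\zeta)-f^i(z)\big)dt.
\end{equation}
This is the equation of $-Y^i$. Steering $V$ to $0$ is not enough to get an equilibrium. The debts must also be credible, in the sense that no deviation allows an Agent to escape them.

When $\zeta$ has only been defined on $[0,t]$, deviations and measures are understood on $\Fc_t$. For any process $H$, let $\Ic^i_{s,t}(H):=\int_s^tH\cdot dW^i-\frac12\int_s^tH\cdot D_iH\,dr$. We have
\begin{align}
\int_s^t\chi^idr&=V^i_t-V^i_s+\Ic^i_{s,t}(\zeta^i),\label{eq:id1}\\
\Ic^i_{s,t}(H)-\frac12\int_s^t|u|^2dr&=\int_s^tH\cdot dW^{i,u}+\frac{R_i}2\int_s^t|H|^2dr-\frac12\int_s^t|u-B_i^\top H|^2dr.\label{eq:id2}
\end{align}
Throughout, $\rho:=\max_i\|K_i\|$.

\begin{Lemma}\label{lem:dev}
Let $\zeta$ be bounded on $[0,t]$, let $s\leq t$, and let $u$ be a deviation of Agent $i$.

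$(i)$ If the process $\Ic^i_{s,\cdot}(H)$ is bounded, then $\Cc_i^{\Q_i^u}\big[\Ic^i_{s,t}(H)-\frac12\int_s^t|u|^2dr\big|\Fc_s\big]\leq0$.

$(ii)$ We have $\E^{\Q_i^u}\big[e^{\rho\pi^i_{s,t}(u)}\big|\Fc_s\big]\leq\E^{\Q_i^0}\big[e^{2\rho\int_s^t\chi^idr}\big|\Fc_s\big]^{1/2}$.
\end{Lemma}

\begin{proof}
$(i)$ By \eqref{eq:id2}, $\exp(-R_i(\Ic^i_{s,\cdot}(H)-\frac12\int_s^\cdot|u|^2dr))$ is a local $\Q_i^u$-submartingale starting from $1$. It is dominated by a constant times its terminal value. The conditional expectation of the latter is therefore either infinite or, by dominated convergence, at least $1$.

$(ii)$ Let $M:=\int_s^\cdot B_iu\cdot dW^{i,u}$. Since $\langle M\rangle_t\leq\rho\int_s^t|u|^2dr$,
$$e^{\rho\pi^i_{s,t}(u)}\leq\big(e^{2\rho\int_s^t\chi^idr}\Ec(-M)_t\big)^{1/2}\Ec(M)_t^{1/2}.$$
As $\Ec(-M)_t$ is the conditional density of $\Q_i^0$ with respect to $\Q_i^u$, the Cauchy--Schwarz inequality concludes.
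\end{proof}

For $S\subset\{1,\dots,N\}$, we denote by $\P_S$ the measure with drift $\sum_{j\in S}K_j\zeta^j$. It is defined on $\Fc_t$ as long as $\zeta$ is bounded on $[0,t]$.

\begin{Proposition}\label{prop:verif}
Let $t_n\uparrow T$ strictly, let $\eps_n:=2^{-n}$, and let $\zeta$ and $V$ be bounded on each $[0,t_n]$. Assume the following.
\begin{itemize}
\item[$(a)$] For all $i$, $n$ and all deviations $u$, $\E^{\Q_i^u}[\exp(\rho\pi^i_{t_n,t_{n+1}}(u))|\Fc_{t_n}]\leq e^{\rho\eps_n}$.
\item[$(b)$] For each $i$, there are infinitely many $n$ such that $\Cc_i^{\Q_i^u}[\pi^i_{t_n,t_{n+1}}(u)|\Fc_{t_n}]\leq-V^i_{t_n}+\eps_n$ for all deviations $u$.
\item[$(c)$] For every $S$ and $\eps>0$, $\P_S(|V_{t_n}|>\eps)\to0$.
\item[$(d)$] There is a set $S_0$ of Agents such that, on $[t_0,T)$, $V^i\geq0$ for $i\in S_0$ and $|\zeta|^2\leq C(1+\sum_{i\in S_0}|\zeta^i|^2)$.
\end{itemize}
Then $a^\star+\alpha$ is an equilibrium, with payoffs $y-V_0$.
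\end{Proposition}

\begin{proof}
{\bf Step 1: admissibility.} Fix $S$. Under $\P_S$, each $V^i$ has drift $O(1+|\zeta|^2)$. Let $\phi(v):=\sum_{i\in S_0}(v_i-\kappa v_i^2)$. By $(d)$, for a large constant $\kappa$, the drift of $\phi(V)$ is at most $C-|\zeta|^2$ as long as $\max_{i\in S_0}V^i\leq1/(2\kappa)$. In this region $\phi\geq0$, and $\phi\geq1/(4\kappa)$ when the maximum equals $1/(2\kappa)$. Optional stopping at the exit time and Markov's inequality give
$$\sup_{k\geq n}\P_S\Big(\int_{t_n}^{t_k}|\zeta|^2dt>1\Big)\leq\E^{\P_S}\big[1\wedge C(|V_{t_n}|+T-t_n)\big],$$
which tends to $0$ by $(c)$. Writing $A_t:=\int_0^t|\zeta|^2dr$, we deduce that $\sup_k\P_S(A_{t_k}>x)\to0$ as $x\to\infty$.

For $S=\emptyset$, this shows that $A_T<\infty$ a.s. Hence $V$ extends continuously to $T$, and $V_T=0$ by $(c)$. For general $S$, let $\Delta:=\Ec(\int\sum_{j\in S}K_j\zeta^j\cdot dX)$. Stopped when $A$ exceeds $x$, this is a uniformly integrable martingale. Therefore
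$$\E^\P[\Delta_T{\bf 1}_{A_T\leq x}]=\lim_k\E^\P[\Delta_{t_k}{\bf 1}_{A_{t_k}\leq x}]=\lim_k\P_S(A_{t_k}\leq x).$$
Letting $x\to\infty$ gives $\E^\P[\Delta_T]=1$. Since $a^\star$ is bounded, $a:=a^\star+\alpha$ and all the profiles $(0,a^{-i})$ are admissible.

\vspace{0.3em}
{\bf Step 2: the payoff from obedience.} By \eqref{eq:id1}, \eqref{eq:id2} and $V_T=0$,
$$e^{-R_i\pi^i_{0,T}(\alpha^i)}=e^{R_iV^i_0}\,\Ec\Big(-R_i\int\zeta^i\cdot dW^{i,\alpha^i}\Big)_T.$$
A stochastic exponential has expectation at most one, so $J_i(a)\geq y_i-V^i_0$.

\vspace{0.3em}
{\bf Step 3: the payoff from a deviation.} Let $u$ be a deviation of Agent $i$, and let $n$ be as in $(b)$. We write $\Cc$ for $\Cc_i^{\Q_i^u}$. By Jensen's inequality, $(a)$ and Fatou's lemma,
$$\Cc[\pi^i_{t_{n+1},T}(u)|\Fc_{t_{n+1}}]\leq\frac1\rho\log\E^{\Q_i^u}\big[e^{\rho\pi^i_{t_{n+1},T}(u)}\big|\Fc_{t_{n+1}}\big]\leq\sum_{k>n}\eps_k=\eps_n.$$
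The tower property and $(b)$ then give $\Cc[\pi^i_{0,T}(u)]\leq\Cc[\pi^i_{0,t_n}(u)-V^i_{t_n}]+2\eps_n$. By \eqref{eq:id1} and Lemma \ref{lem:dev}$(i)$ with $H=\zeta^i$, this is at most $-V^i_0+2\eps_n$. It remains to let $n\to\infty$.
\end{proof}

\subsection{Testing an Agent}

Let $\theta\in(0,1)$. A \emph{test of Agent $i$ with intensity $\theta$}, starting at time $s$, is a bounded choice of $\zeta$ after $s$ which vanishes after a stopping time $\sigma\leq s+\theta^2$, keeps $V^i\geq0$, and satisfies
$$\zeta^i\cdot D_i\zeta^i=0,\qquad\zeta^j=\theta^j\zeta^i\ \text{ with }\ |\theta^j_t|\leq\theta,\quad j\neq i.$$
During a test, $\zeta^i\cdot K_i\zeta^i=R_i|\zeta^i|^2$ and all the externalities are $O(|\zeta^i|)$. Moreover $dW^i-dW^j=(b^j-b^i+K_i\zeta^i-K_j\zeta^j)dt$. Hence \eqref{eq:V} becomes, for $j\neq i$,
\begin{align}
dV^i&=-\zeta^i\cdot dW^i+\chi^idt=-\zeta^i\cdot dW^j-(R_i+O(\theta))|\zeta^i|^2dt+O(|\zeta^i|)dt,\label{eq:Vi}\\
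dV^j&=\theta^j\big(-\zeta^i\cdot dW^i+R_i|\zeta^i|^2dt\big)-\frac{(\theta^j)^2}2\zeta^i\cdot(K_j+R_jI)\zeta^idt+O(|\zeta^i|)dt.\label{eq:Vj}
\end{align}
We call $A:=\int_s^\sigma|\zeta^i|^2dr$ the energy of the test. The point of the next lemma is that it does not depend on the bound on $\zeta$.

\begin{Lemma}\label{lem:test}
Let $m,\eps>0$. If $\theta$ is small enough, every test of Agent $i$ with intensity $\theta$ and $V^i_s\leq m$ satisfies:

$(i)$ $\E^{\Q_j^u}[e^{\rho\pi^j_{s,t}(u)}|\Fc_s]\leq e^{\rho\eps}$, for all $j\neq i$, all deviations $u$ and all $t\geq s$;

$(ii)$ $\P_S\big(A>\theta^{-1/2}\text{ or }\sup_{[s,\sigma]}V^i\geq1/\theta\,\big|\Fc_s\big)\leq\eps$, for all $S$.
\end{Lemma}

\begin{proof}
$(i)$ For small $\theta$, \eqref{eq:Vi} gives $0\leq V^i_\sigma\leq m+C-\int_s^\sigma\zeta^i\cdot dW^j-R_iA/2$. Thus
$$e^{R_i^2A/8}\leq e^{R_i(m+C)/2}\,\Ec\Big(-\frac{R_i}2\int_s^\cdot\zeta^i\cdot dW^j\Big)_\sigma,$$
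so $\E^{\Q_j^0}[e^{R_i^2A/8}|\Fc_s]\leq e^{R_i(m+C)/2}$. Moreover $\int_s^t|\chi^j|dr\leq C\theta\sqrt A\leq C\theta(1+A)$. We conclude with Lemma \ref{lem:dev}$(ii)$ and Jensen's inequality.

$(ii)$ Under $\P_S$, the effort of Agent $i$ can only lower the drift of $V^i$. This drift is thus at most $C\theta|\zeta^i|^2+C|\zeta^i|\leq C\theta|\zeta^i|^2+C/\theta$. If $-M$ is the martingale part of $V^i$ after $s$, we get $0\leq V^i\leq m-M+C\theta(1+\langle M\rangle)$, with $\langle M\rangle_\sigma=A$. For small $\theta$, this is at most $m+1-M$ as long as $\langle M\rangle\leq\theta^{-1/2}$. Write $M$ as a time-changed Brownian motion. On the event in $(ii)$, this Brownian motion either stays below $m+1$ on $[0,\theta^{-1/2}]$, or reaches $m+1-1/\theta$ during this interval. Both probabilities tend to $0$ with $\theta$.
\end{proof}

\subsection{A folk theorem when every Agent can be tested}

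\begin{Assumption}\label{ass:all}
There is $c_0>0$ and, for each $i$, a process $w^i$ of unit null vectors of $D_i$ such that $w^i\cdot\sum_{j\neq i}K_jz^i\leq-c_0$.
\end{Assumption}

The null vectors of an indefinite matrix $D$ span $\R^d$. Indeed, if $x\cdot Dx$ and $v\cdot Dv$ have opposite signs, the line $x+\R v$ contains a null vector on each side of $x$. Choosing $w^i$, up to sign, in a fixed basis of unit null vectors, we see that Assumption \ref{ass:all} holds when all the $D_i$ are indefinite and all the $|\sum_{j\neq i}K_jz^i|$ are bounded away from zero. As the $K_j$ are positive semi-definite, for a linear contract the last condition means that for each $i$ there is $j\neq i$ with $K_jz^i\neq0$.

\begin{Theorem}\label{th:folk}
Let Assumption \ref{ass:all} hold, and fix $t_0<T$ and $\eps>0$.

$(i)$ Let $\tilde\xi=\xi^{\tilde y,\tilde z}$ with $\tilde z$ bounded, and assume that every $\xi^i-\tilde\xi^i$ is non-negative and bounded. Then $\xi$ has an equilibrium with payoffs $\tilde y-\eps{\bf 1}$ which coincides on $[0,t_0]$ with the recommended profile of $\tilde\xi$.

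$(ii)$ For every bounded profile $\bar a$, $\xi$ has an equilibrium $a$ with $\P^a(a=\bar a\text{ on }[0,t_0])\geq1-\eps$.
\end{Theorem}

\begin{proof}
{\bf Step 1: initialization.} Take $V_0:=y-\tilde y+\eps{\bf 1}$ and $\zeta:=\tilde z-z$. If this choice were kept until $T$, \eqref{eq:V} would give $V_T=\xi-\tilde\xi+\eps{\bf 1}$. Taking conditional expectations under $\P$, we see that $V$ is bounded and $V^i_t\geq\eps-C(T-t)$. We increase $t_0$ so that $V^i_{t_0}\geq\eps/2$, and keep this $\zeta$ on $[0,t_0]$ only.

Fix $t_n\uparrow T$. On the intervals $[t_n,t_{n+1}]$ we test the Agents in turn, in cyclic order. Let $[s,t]=[t_n,t_{n+1}]$, let $i$ be the Agent to be tested, and assume by induction that $V_s\in[1/m,m]^N$ for some constant $m$. Put $\delta:=\min(\eps_n/3,1/(2m))$. We shall choose $\theta$ small, then $\lambda$ large, then $L\geq1/\theta$ large. We set $\tau:=\theta^2\leq t-s$ and
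$$\zeta^i:=\lambda V^iw^i,\qquad\zeta^j:=\theta\zeta^i,\quad j\neq i,$$
until the time $\sigma$ at which $V^i$ leaves $(\delta,L)$ or $s+\tau$ is reached. We set $\zeta:=0$ on $(\sigma,t]$. The equation for $V^i$ is a locally Lipschitz SDE driven by $X$, so this defines a test with intensity $\theta$.

\vspace{0.3em}
{\bf Step 2: the debts of the other Agents.} By \eqref{eq:Vi} and \eqref{eq:Vj},
$$d(V^j-\theta V^i)=\big((\theta R_i+O(\theta^2))|\zeta^i|^2+O(|\zeta^i|)\big)dr.$$
For small $\theta$, this rate lies between $-C/\theta$ and $C\theta|\zeta^i|^2+C/\theta$. The increment of $V^j-\theta V^i$ since time $s$ thus lies between $-C\theta$ and $C\theta(1+A)$. Hence $V^j$ is bounded, and $V^j\geq1/(2m)$ for small $\theta$. This preserves the induction hypothesis.

If $\lambda^2\delta^2\tau>\theta^{-1/2}$, then outside the event of Lemma \ref{lem:test}$(ii)$ the test ends at the level $\delta$. So, for small $\theta$ and every $S$, with $\P_S$-probability at least $1-\eps_n$,
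\begin{equation}\label{eq:reset}
V^i_t\leq\eps_n\qquad\text{and}\qquad V^j_t\leq V^j_s+\eps_n,\quad j\neq i.
\end{equation}

{\bf Step 3: the debt of Agent $i$ is credible.} Before $\sigma$ we have $\chi^i\leq-\mu V^i$, where $\mu:=c_0\theta\lambda$. Let $p:=1+2\mu/\lambda^2$ and
$$\psi(r,v):=\delta+e^{-\mu(s+\tau-r)}v+L^{1-p}v^p.$$
Then $\psi_v>0$, $\psi_r+\frac12\lambda^2v^2\psi_{vv}-\mu v\psi_v=0$, and $\psi(\sigma,V^i_\sigma)\geq V^i_\sigma$ however the test ends. By It\^o's formula,
$$V^i_t=V^i_\sigma\leq\psi(s,m)-\int_s^\sigma\psi_v(r,V^i_r)\zeta^i\cdot dW^i.$$
Taking $\lambda$ large and then $L$ large makes $\psi(s,m)\leq\eps_n$. The process $H:=(1-\psi_v(\cdot,V^i))\zeta^i$ is null for $D_i$, so that \eqref{eq:id1} yields
$$\int_s^t\chi^idr\leq-V^i_s+\eps_n+\Ic^i_{s,t}(H).$$
The process $\Ic^i_{s,\cdot}(H)$ is bounded, since it differs from $\psi(\cdot,V^i)-V^i$, stopped at $\sigma$, by a bounded term. Lemma \ref{lem:dev}$(i)$ now gives the inequality in condition $(b)$ of Proposition \ref{prop:verif}.

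\vspace{0.3em}
{\bf Step 4: conclusion.} Condition $(a)$ holds for Agent $i$ because $\chi^i\leq0$, and for the others by Lemma \ref{lem:test}$(i)$. Condition $(c)$ follows from \eqref{eq:reset}, applied on $N$ consecutive intervals. Condition $(d)$ holds with $S_0=\{1,\dots,N\}$. This proves $(i)$.

For $(ii)$, choose a bounded $\zeta$ with $B_i^\top\zeta^i=\bar a^i-a^{\star,i}$, start from $V_0=m{\bf 1}$, and switch $\zeta$ off when $V$ leaves $(0,2m)^N$. For large $m$, this exit has $\P^{\bar a}$-probability at most $\eps$. Apply $(i)$ to $\tilde\xi:=\xi-V_T=\xi^{y-V_0,z+\zeta}$. The profiles $a$ and $\bar a$, and hence their measures, agree until the exit time or $t_0$.
\end{proof}

\subsection{One indefinite Agent is enough}

In the previous construction, the punishers accumulate large debts, which are enforced by testing them in turn. If only Agent $1$ can be tested, the debts of the others must be kept small during his test, and then cleared exactly. In this subsection the contract is linear.

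The linear part of the drift in \eqref{eq:V} is $\sum_jG^{ij}\cdot\zeta^j$, where $G^{ii}:=b^i$ and $G^{ij}:=K_jz^i$ for $j\neq i$. For $q\in\R^d$, let $G(q)$ be the $N\times N$ matrix with entries $G^{ij}\cdot q$.

\begin{Assumption}\label{ass:one}
The sensitivity $z$ is constant, and

$(i)$ there is a unit null vector $w$ of $D_1$ with $c_0:=-z^1\cdot K_2w>0$;

$(ii)$ no proper subspace of $\R^N$ contains $\mathbf e_1$ and is invariant under all the $G(q)$.
\end{Assumption}

Given $s<t$, we call \emph{smooth} a $C^\infty_b$ function of finitely many increments of $X$ on $[s,t]$. We use the following standard fact. Let $g$ be $C^1$ with bounded derivative and $g(0)=0$, and let $\Phi$ be smooth. Then the solution of the $\R^N$-valued BSDE $dV=-\zeta\cdot dX+g(\zeta)dr$, $V_t=\Phi$, satisfies
\begin{equation}\label{eq:mall}
|V|\leq C_g\|\Phi\|_\infty,\qquad|\zeta|\leq C_g\sup_r\|\mathcal D_r\Phi\|_\infty,
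\end{equation}
where $\mathcal D$ is the Malliavin derivative. Indeed, $\mathcal D_rV$ solves the linearized BSDE with terminal value $\mathcal D_r\Phi$, and $\zeta_r=-\mathcal D_rV_r$ \cite[Proposition 5.3]{ekpq}, so both bounds follow from the conditional $L^2$ estimate.

Let $\Lambda$ solve $d\Lambda=\Lambda\,G(dX)$, $\Lambda_s=I$, and let $Q(\zeta)$ be the quadratic part of the drift in \eqref{eq:V}. By It\^o's formula, bounded solutions $(V,\zeta)$ of \eqref{eq:V} satisfy
\begin{equation}\label{eq:dual}
V_s=\E^\P\Big[\Lambda_tV_t-\int_s^t\Lambda_rQ(\zeta_r)dr\Big|\Fc_s\Big].
\end{equation}

\begin{Lemma}\label{lem:clear}
Let Assumption \ref{ass:one} hold and $s<t$. There are $r_*,C_*>0$ with the following property. If $v:=(0,V^2_s,\dots,V^N_s)$ satisfies $|v|\leq r\leq r_*$, one can choose $\zeta$ on $[s,t]$ so that $|\zeta|\leq C_*r$, $|V-V_s|\leq C_*r$, and $V^j_t=0$ for all $j\geq2$.
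\end{Lemma}

\begin{proof}
The vectors $\E^\P[\varphi\Lambda_t\mathbf e_1]$, for smooth real $\varphi$, span $\R^N$. To see this, let $\ell$ be orthogonal to all of them. The subspace $E:=\{x:\ell\cdot\Lambda_tx=0\text{ a.s.}\}$ then contains $\mathbf e_1$. For $x\in E$, the martingale $\ell\cdot\Lambda x$ vanishes, and so does its integrand. By continuity, $G(q)x\in E$ for all $q$. Hence $E=\R^N$, and taking expectations gives $\ell=0$.

Choose smooth $\varphi_k$ with $\E^\P[\varphi_k\Lambda_t\mathbf e_1]=\mathbf e_k$. Modify the drift of \eqref{eq:V} for $|\zeta|>1$ so that it is $C^1$ with bounded derivative. For $p\in\R^N$, let $(V^p,\zeta^p)$ solve the resulting BSDE with terminal value $\sum_kp_k\varphi_k\mathbf e_1$. By \eqref{eq:mall}, $|V^p|+|\zeta^p|$ is bounded by a multiple of $|p|$, so the modification is inactive for small $p$. The vector $V^p_s$ is deterministic. By \eqref{eq:dual} and $L^2$ stability, the Lipschitz constant of $p\mapsto V^p_s-p$ on a ball around $0$ tends to $0$ with the radius. Hence $p\mapsto V^p_s$ has a Lipschitz inverse $p(\cdot)$ near $0$.

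As the increments of $X$ are independent of $\Fc_s$, we may use the random parameter $p(v)$. With $\zeta:=\zeta^{p(v)}$ we get $V=V^1_s\mathbf e_1+V^{p(v)}$, which has the required properties.
\end{proof}

\begin{Theorem}\label{th:one}
Let Assumption \ref{ass:one} hold. There is $c>0$ such that $y-v$ is the payoff vector of an equilibrium whenever $v_1>0$ and $|v_j|\leq c\min(v_1,1)$ for $j\geq2$.
\end{Theorem}

\begin{proof}
Start from $V_0=v$ and apply Lemma \ref{lem:clear} on $[0,t_0]$, with $t_0:=T/2$. Fix $t_n\uparrow T$, let $[s,t]=[t_n,t_{n+1}]$, and assume by induction that $V^1_s\in[1/m,m]$ and $V^j_s=0$ for $j\geq2$. Put $\delta:=\min(\eps_n/3,1/(2m))$. We test Agent $1$ on the first half of $[s,t]$, and apply Lemma \ref{lem:clear} on the second half.

The test involves a small $k\leq1/4$ and a large $M\geq1$, which depend only on the model and on $z$. We then choose successively $\eta<1$ small, $\tau\leq\eta^2$ small, $\lambda\geq1$ large and $L\geq1/\eta$ large. All probabilities are conditional on $\Fc_s$.

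\vspace{0.3em}
{\bf Step 1: the test.} Let $U:=V^1+M$, $\kappa:=\frac12w\cdot(K_2+R_2I)w$ and $d\Xi:=-\zeta^1\cdot dW^1+R_1|\zeta^1|^2dr$. We use a sign $\iota$ and an auxiliary process $\nu>0$, with $\iota_s=1$, $\nu_s=2\eta$ and
$$d\nu=k\nu\,d\Xi-\iota\kappa k^2\nu^2|\zeta^1|^2dr.$$
Each time $\nu$ reaches $3\eta$, it is reset to $\eta$ and $\iota$ changes sign. The process $\iota(\nu-2\eta)$ is then continuous and bounded by $2\eta$. It serves as a target for $V^2$, and the target for the other debts is $0$. The errors are $x_2:=V^2-\iota(\nu-2\eta)$ and $x_j:=V^j$ for $j\geq3$, and the vector $x$ of errors starts from $0$. We set
$$\zeta^1:=\lambda U\iota w,\qquad\zeta^j:=k\big(\iota\nu{\bf 1}_{j=2}-x_j\big)\zeta^1,\quad j\geq2.$$
We stop at the first time $\sigma$ at which $V^1$ leaves $(\delta,L)$, or $|x|$ reaches $\eta$, or $\int_s^\cdot|x||\zeta^1|dr$ reaches $\eta$, or $s+\tau$ is reached.

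Between two switches, this is an SDE with polynomial coefficients in a bounded region. There are finitely many switches, because the target is an It\^o process with bounded coefficients which moves by $2\eta$ between any two of them. We have thus defined a test with intensity $\eta$. By \eqref{eq:Vj}, before $\sigma$,
\begin{equation}\label{eq:x}
dx_j=-kx_j\,d\Xi+O\big(k^2|x_j||\zeta^1|^2+|\zeta^1|\big)dr,\qquad\chi^1=-c_0k\nu|\zeta^1|+O(|x||\zeta^1|).
\end{equation}
In particular, $\int_s^\sigma\chi^1dr\leq C\eta$.

\vspace{0.3em}
{\bf Step 2: we can achieve $\E^{\Q_1^0}[V^1_\sigma]\leq2\delta$.} Let $\widehat\P$ have density $\Ec(-\lambda\int_s^\cdot\iota w\cdot dW^1)_\sigma$ with respect to $\Q_1^0$. Since $dU=-\lambda U\iota w\cdot dW^1+\chi^1dr$ and $U\geq1$, \eqref{eq:x} gives
\begin{equation}\label{eq:size}
\E^{\Q_1^0}[V^1_\sigma]\leq\delta+C(m+M)\,\widehat\E\Big[\exp\Big(-c_0k\lambda\int_s^\sigma\nu\,dr\Big){\bf 1}_{V^1_\sigma>\delta}\Big].
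\end{equation}
Under $\widehat\P$, $\Xi$ has drift $(R_1+1/U)|\zeta^1|^2$. We split the last expectation according to the reason for stopping.

First, by \eqref{eq:x} and for small $k$, the drift of $|x|^2$ is at most $-kR_1|x|^2|\zeta^1|^2+C|x||\zeta^1|\leq C-|x||\zeta^1|$. Hence $\widehat\E[|x|^2(\sigma)+\int_s^\sigma|x||\zeta^1|dr]\leq C\tau$. The two stopping rules which involve $x$ contribute at most $C\tau/\eta^2$.

Second, let $F(\nu):=\eta/\nu+\nu/(3\eta)$. Since $F(\eta)=F(3\eta)$, the process $F(\nu)U^{-2}$ is continuous. The relative drift of $1/\nu$ is $(-kR_1-k/U+O(k^2))|\zeta^1|^2$. That of $U^{-2}$ is $O(\lambda^2)=O(|\zeta^1|^2/U^2)$, and their relative covariation is $2k|\zeta^1|^2/U$. Recall that $|\zeta^1|^2U^{-2}=\lambda^2$. For $k$ small and $M$ large, the drift of $F(\nu)U^{-2}$ is therefore at most $\lambda^2(C-kR_1\eta/(2\nu))$. This process is positive and starts below $2$, so $\widehat\E[\int_s^\sigma(\eta/\nu)dr]\leq C$. On $\{\sigma=s+\tau\}$, the Cauchy--Schwarz inequality gives
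$$\int_s^\sigma\nu\,dr\geq\eta\tau^2\Big/\int_s^\sigma\frac\eta\nu\,dr.$$
Using $e^{-r}\leq1/r$, we see that this event contributes at most $C/(\lambda\eta\tau^2)$.

Third, the coefficients of $\log U$ are bounded independently of $L$, so $\widehat\P(V^1_\sigma=L)\to0$ as $L\to\infty$. Choosing $\tau$, $\lambda$ and $L$ in this order makes the last term of \eqref{eq:size} at most $\delta$.

\vspace{0.3em}
{\bf Step 3: the debt of Agent $1$ is credible.} Under $\Q_1^0$, the whole system of Step 1 is a strong solution of an equation driven by the scalar Brownian motion $w\cdot W^1$. By martingale representation, $V^1_\sigma=\E^{\Q_1^0}[V^1_\sigma]+\int_s^\sigma h\,w\cdot dW^1$ for a real process $h$, and the integral is a bounded process. The process $H:=\zeta^1+hw$ is null for $D_1$, and \eqref{eq:id1} yields
\begin{equation}\label{eq:cred}
\int_s^\sigma\chi^1dr\leq-V^1_s+2\delta+\Ic^1_{s,\sigma}(H),
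\end{equation}
where $\Ic^1_{s,\cdot}(H)$ is bounded.

\vspace{0.3em}
{\bf Step 4: the test usually ends at the level $\delta$.} Under $\P_S$, \eqref{eq:x} shows that the drift of $|x|^2$ is at most $C|x|^2|\zeta^1|^2+C$. Hence $\E^{\P_S}[e^{-CA}|x|^2(\sigma)]\leq C\tau$. For small $\tau$, it is therefore unlikely that $A\leq\eta^{-1/2}$ and that $|x|$ reaches $\eta$. On $\{A\leq\eta^{-1/2}\}$ we also have $\int_s^\sigma|x||\zeta^1|dr\leq\eta\sqrt{\tau A}<\eta$, and $\sigma<s+\tau$ as soon as $\lambda^2\tau>\eta^{-1/2}$. With Lemma \ref{lem:test}$(ii)$, we obtain $\P_S(V^1_\sigma=\delta)\geq1-\eps_n$.

\vspace{0.3em}
{\bf Step 5: conclusion.} After the test, $|(V^2,\dots,V^N)|\leq3\eta$. For small $\eta$, Lemma \ref{lem:clear} brings these debts to $0$ with $|\zeta|\leq1$, moves $V^1$ by at most $\delta/2$, and creates externalities whose integrals are at most $\eps_n/3$ in absolute value. The induction hypothesis is preserved.

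We check the conditions of Proposition \ref{prop:verif}. Condition $(a)$ follows from $\int_s^\sigma\chi^1dr\leq C\eta$ for Agent $1$, and from Lemma \ref{lem:test}$(i)$ for the others. Condition $(b)$ follows from \eqref{eq:cred} and Lemma \ref{lem:dev}$(i)$ for Agent $1$. For $j\geq2$ it follows from $(a)$ and Jensen's inequality, because $V^j_{t_n}=0$. Step 4 gives $(c)$, and $(d)$ holds with $S_0=\{1\}$.
\end{proof}

\section{Consequences for the Principal}\label{sec:princ}

\subsection{The linear contracts with a unique equilibrium}

The \emph{exposure graph} of a linear contract has an arrow $j\to i$ when $j\neq i$ and $K_jz^i\neq0$.

\begin{Theorem}\label{th:class}
Consider linear contracts $\xi^{y,z}$, $z\in(\R^d)^N$.

$(i)$ If some $D_i$ is indefinite, then for all $z$ outside a proper algebraic subset, the set of equilibrium payoffs has non-empty interior. Hence, when all the $D_i$ are invertible, for almost every $z$ the equilibrium is unique if and only if every $D_i$ is definite.

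$(ii)$ Let $N=2$ and let $D_1,D_2$ be invertible. There are several equilibria if and only if $K_2z^1\neq0$, $K_1z^2\neq0$, and $D_1$ or $D_2$ is indefinite.

$(iii)$ Let all the $D_i$ be indefinite. The equilibrium is unique if and only if the exposure graph has no cycle. If moreover all the $K_i$ are invertible, this means that $z^i\neq0$ for at most one Agent.
\end{Theorem}

\begin{proof}
$(i)$ Say $D_1$ is indefinite. Its null vectors span $\R^d$, so Assumption \ref{ass:one}$(i)$ holds whenever $K_2z^1\neq0$. Fix $q$ with $q\cdot K_1q>0$. Assumption \ref{ass:one}$(ii)$ holds whenever $\det(\mathbf e_1,G(q)\mathbf e_1,\dots,G(q)^{N-1}\mathbf e_1)\neq0$. This determinant is a polynomial in $z$, so it suffices to find one point where it does not vanish.

Let $\gamma_j:=q\cdot K_jq$ and $z^j:=s_jq$, with $s_1:=0$ and $s_j:=j/(\gamma_j+R_j|q|^2)$ for $j\geq2$. Then
$$G(q)=(\gamma\cdot s)I+s\gamma^\top-{\rm diag}(0,2,3,\dots,N).$$
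An invariant subspace which contains $\mathbf e_1$ contains $s$, because $\gamma_1>0$. It is then invariant under the diagonal matrix, and equals $\R^N$ by Vandermonde's formula. We conclude with Theorems \ref{th:one} and \ref{th:uniq}.

$(ii)$ and $(iii)$. If the graph has no cycle, order the Agents so that all arrows point forward. In any equilibrium, we obtain successively $\chi^i=0$ and $\alpha^i=0$ from \eqref{eq:red}. For $N=2$, Assumption \ref{ass:one}$(ii)$ reads $K_1z^2\neq0$, so $(ii)$ follows from Theorems \ref{th:uniq} and \ref{th:one}.

Finally, suppose that all the $D_i$ are indefinite and that there is a cycle. Let $S$ be the set of Agents which can be reached from it. The Agents outside $S$ receive no externality from $S$, so we may let them play $a^\star$. Each Agent in $S$ is exposed to another member of $S$. The proof of Theorem \ref{th:folk} only uses the boundedness of the $b^i$, so it applies to the team $S$. With $\tilde\xi=\xi$, it gives an equilibrium with payoffs $y_i-\eps$, $i\in S$.
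\end{proof}

\subsection{The bidimensional benchmark}

We first show that the additional equilibria can benefit all the Agents, however short the horizon.

\begin{Proposition}\label{prop:pareto}
Let $N=2$, let the contract be linear, and let Assumption \ref{ass:all} hold. If
\begin{equation}\label{eq:ident}
K_2z^1+r(R_1z^1-R_2z^2)-r^2K_1z^2\neq0\quad\text{for all }r>0,
\end{equation}
there is an equilibrium $a$ with $J_1(a)>y_1$ and $J_2(a)>y_2$.
\end{Proposition}

\begin{proof}
We use $\Lambda$ with $[s,t]=[0,T]$. Consider the convex cone of the vectors $\E^\P[\Lambda_T\Phi]$, for smooth $\Phi$ with values in $[0,\infty)^2$. Suppose that it misses $(-\infty,0)^2$. By separation, there is a non-zero $p\in[0,\infty)^2$ such that $\Lambda_T^\top p$ has non-negative components a.s. The martingale $\ell:=\Lambda^\top p$ then has non-negative components, and it never vanishes since $\Lambda$ is invertible. The ratio $\varrho:=\ell_2/(\ell_1+\ell_2)\in[0,1]$ is an It\^o process with bounded drift and with diffusion vector
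$$(1-\varrho)^2K_2z^1+\varrho(1-\varrho)(R_1z^1-R_2z^2)-\varrho^2K_1z^2.$$
This vector is bounded away from zero, by \eqref{eq:ident} and Assumption \ref{ass:all}. Hence $e^k\geq\E^\P[e^{k\varrho_T}]\geq e^{(ck^2-Ck)T}$ for all $k>0$, which is absurd.

There is thus a smooth $\Phi\geq0$ such that $v:=\E^\P[\Lambda_T\Phi]$ has negative components. Let $\zeta$ be the integrand in the linear BSDE obtained from \eqref{eq:V} by dropping $Q$, with terminal value $\Phi$. It is bounded by \eqref{eq:mall}, and the initial value is $v$. Run \eqref{eq:V} with $\eta\zeta$, from $V_0:=\eta v+\eta^2T\|Q(\zeta)\|_\infty{\bf 1}$. Then $V_T$ is bounded and non-negative, and $V_0$ has negative components for small $\eta>0$. We apply Theorem \ref{th:folk}$(i)$ to $\xi-V_T=\xi^{y-V_0,z+\eta\zeta}$, with $\eps$ small.
\end{proof}

Consider now the symmetric version of the benchmark of \cite{ep}. There are two independent projects with unit volatility. The Agents have the same risk aversion $R$ and the same competition index, so that $\Gamma_1+\Gamma_2=0$. An effort $e$ costs $e^2/(2h)$ on one's own project and $e^2/(2h')$ on the other one, with $h,h'>0$. Thus $K_1={\rm diag}(h,h')$ and $K_2={\rm diag}(h',h)$. Under a linear contract and the recommended profile, a Principal with risk aversion $R_P\geq0$ obtains the certainty equivalent $T\beta(z)-y_1-y_2$, where
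$$\beta(z):=\sum_{i=1}^2\Big({\bf 1}\cdot K_iz^i-\frac12z^i\cdot(K_i+RI)z^i\Big)-\frac{R_P}2|{\bf 1}-z^1-z^2|^2.$$
The optimal linear contract is given by the maximizer of $\beta$.

\begin{Theorem}\label{th:bench}
In this benchmark, for every $T>0$, the optimal linear contract has a unique equilibrium if and only if $R\notin[\min(h,h'),\max(h,h')]$. If $R$ belongs to this interval and $R^2\neq hh'$, it has an equilibrium which both Agents strictly prefer to the recommended one.
\end{Theorem}

\begin{proof}
By strict concavity and symmetry, the maximizer is $z^1=(p,p')$, $z^2=(p',p)$, where
$$(h+R)p=h+R_Pq,\qquad(h'+R)p'=h'+R_Pq,\qquad q:=1-p-p'.$$
If $p'\leq0$, then $q<0$ and so $p>1$, which contradicts the first equation. Hence $p'>0$, and likewise $p>0$. Solving for $q$ shows that $q=0$ if and only if $R^2=hh'$.

Outside the interval, $D_1={\rm diag}(h-R,h'-R)$ and $D_2$ are definite, and Theorem \ref{th:uniq} applies. In its interior they are indefinite, and at an endpoint they have a null coordinate vector. Both coordinates of $K_2z^1=(h'p,hp')$ and of $K_1z^2=(hp',h'p)$ are non-zero. Hence Assumption \ref{ass:all} holds on the whole interval, and Theorem \ref{th:folk} applies.

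The coordinates of the vector in \eqref{eq:ident} add up to $(1-r^2)(h'p+hp')$, which vanishes only at $r=1$. At this point the first coordinate is $(h'+R)p-(h+R)p'=(h-h')q$. If $R$ is in the interval and $R^2\neq hh'$, then $h\neq h'$ and $q\neq0$, so Proposition \ref{prop:pareto} applies.
\end{proof}

\subsection{Economic interpretation}

The matrix $D_i$ is indefinite when, relative to his risk aversion, Agent $i$ moves some performance measures easily and others with difficulty. This describes a specialized worker. By Theorem \ref{th:class}, a single such worker generically destroys the uniqueness of the response to a linear contract. In a team of specialists, a linear contract has a unique equilibrium only if it is hierarchical, in the sense that no Agent can affect, even indirectly, the payoff of a colleague who can affect his own.

In \cite{ep}, the Agents choose among equilibria according to a common criterion, such as the sum of their utilities. In the range given by Theorem \ref{th:bench}, once all equilibria are counted, no criterion which is strictly increasing in each utility selects the recommended one.

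The Principal has a remedy. She may replace a constant $z$ by $z{\bf 1}_{[0,\sigma_n]}$, where $\sigma_n$ is the time at which $|X|$ reaches $n$. The total payoffs $\xi^i+\Gamma_i(X_T)$ are then bounded, and the equilibrium is unique by Theorem \ref{th:uniq}$(ii)$. The Agents still obtain $y$. Since the sensitivities are uniformly bounded, her utility converges to its value under the linear contract as $n\to\infty$. Caps and floors on total payoffs, even very remote ones, therefore rule out the escalating threats on which collusion rests, at an arbitrarily small cost.

\end{document}
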